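\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rew}{\mathtt{r}}
\newcommand{\pspace}{\textbf{PSPACE}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\code}{code}

\title{A Direct Proof of PSPACE-Hardness for Multi-objective Robust Strategy Synthesis in Interval MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Hardness Proof for Multi-objective Interval MDPs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an interval Markov decision process, an adversary picks the transition probabilities from given intervals. Multi-objective robust synthesis asks for one strategy, possibly randomised and dependent on past states and actions, that meets several bounds against every adversary. Hahn, Hashemi, Hermanns, Lahijanian and Turrini showed that this problem is \pspace-hard, through a chain of reductions passing through quantified Boolean formulas. We replace the chain by one short simulation of a deterministic Turing machine. It uses no earlier hardness result, and needs only lower bounds on non-negative total rewards. The same authors also state that their weighted-sum algorithm decides the problem. We give a four-state counterexample, and show that the problem is undecidable for nine total-reward objectives without step bounds.
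\end{abstract}

\section{Introduction}

An \emph{interval Markov decision process} (IMDP) specifies each transition probability only up to a closed interval~\cite{GLD00}. A controller selects the actions, and an adversary, called \emph{nature}, selects the probabilities. \emph{Multi-objective robust strategy synthesis} asks whether one strategy meets several bounds on probabilities or expected rewards against every nature. Hahn et al.~\cite{HHHLT17} state two theorems on this problem: it is \pspace-hard, and a weighted-sum algorithm decides it in exponential time.

Their hardness proof is the last link of a chain. One step of a polynomial-space machine is expressed by a Boolean formula. Recursive halving compresses the computation into a quantified Boolean formula (QBF), which is put in conjunctive normal form~\cite{SM73}. The formula is turned into an MDP whose strategies correspond to Skolem functions~\cite{RRS15}. Finally, the MDP is read as an IMDP.

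In this paper, we go from the machine to the IMDP in one step. The state of the IMDP holds the control state and the head position. The tape is the vector of expectations that the controller still has to achieve. Two elementary facts force the simulation to be faithful:
\begin{itemize}
\item if a mixture of two vectors does not depend on the mixing weight, then the vectors are equal;
\item if a bit is the average of two numbers in $[0,1]$, then both equal that bit.
\end{itemize}
No formulas, recursive halving or alternation are needed. The saving is in the argument as a whole. Once the completeness of QBF is granted, the reduction in~\cite{RRS15} is also short, and our entire proof is comparable in size to that one link. It also gives hardness for lower bounds on total rewards alone, a case that the earlier proof does not cover.

We cannot offer a proof of the second theorem of~\cite{HHHLT17}, because it is false. The algorithm fails on a model with four states. Moreover, an extension of our simulation shows that no algorithm decides the problem for nine reward objectives without step bounds. When the objectives are lower bounds on rewards and all step bounds are finite, a linear program recovers the exponential running time.

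\paragraph*{Related work.}
The closest proof is that of Randour, Raskin and Sankur~\cite[Lemma~2]{RRS15}, which~\cite{HHHLT17} invokes. Fijalkow and Horn~\cite{FH10} used the same encoding of QBF for games. The proof in~\cite{RRS15} applies to ordinary MDPs, whereas ours relies on the intervals. If step bounds are written in binary, hardness also follows from results on reaching a target at an exact time~\cite{DMS14,BKNPS19}; Jan\v{c}ar and Sawa~\cite{JS07} give a direct machine simulation for the underlying automata problem. That route does not apply when step bounds are unary or absent. Kitamura et al.~\cite{KGACS26} prove NP-hardness of feasibility for constrained robust MDPs with rectangular uncertainty.

Several of our tools come from stochastic games. Achieving an exact expectation against every opponent was studied in~\cite{CFKSTU12}. Set equations for achievable vectors appear in~\cite{CFKSW13}, together with undecidability for \emph{deterministic} strategies. For randomised strategies, stopping games with two objectives are decidable~\cite{BF16}, and the general case is listed as open in~\cite{ACKWW20}. Our undecidability proof applies to these games as well.

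\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:synth} gives the reduction and the results on the algorithm, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:hard} verifies the reduction. Appendix~\ref{app:other} proves the other results, which the hardness proof does not use.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\begin{definition}[IMDP]
An IMDP $\M=(S,\bar s,\Act,I)$ has finitely many states, an initial state $\bar s$, and a finite non-empty set $\Act(s)$ of actions at each state $s$. Each $I(s,a,t)$ is either $\{0\}$ or a closed subinterval of $(0,1]$ with rational endpoints. In the latter case, $t$ is a \emph{successor} of $(s,a)$. A distribution $\mu$ on $S$ is \emph{feasible} for $(s,a)$ if $\mu(t)\in I(s,a,t)$ for all $t$. The set $\mathcal H^a_s$ of feasible distributions must be non-empty.
\end{definition}

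A path is a sequence $s_0a_0s_1a_1\cdots$ of states and actions. A \emph{strategy} $\sigma$ maps each finite path ending in $s$ to a distribution on $\Act(s)$. A \emph{nature} $\pi$ maps such a path and an action $a$ to an element of $\mathcal H^a_s$. We write $\Ex^{\sigma,\pi}_s$ for the induced expectation from $s$.

As usual, the strategy is not told which distribution nature has chosen, and our reductions use this. (In~\cite{HHHLT17}, transition probabilities are printed above the arrows of a path, but the probability of a path is defined without them.)

A \emph{reward structure} $\rew$ assigns a rational number to each state-action pair. For $k\in\mathbb N\cup\{\infty\}$, let $\rew[k]$ be the sum of the rewards in the first $k$ steps.

\section{Multi-objective Robust Strategy Synthesis for IMDPs}
\label{sec:synth}

\subsection{Multi-objective Queries}

\begin{definition}[Synthesis Query]
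A \emph{multi-objective predicate} is a finite list of upper or lower bounds on reachability probabilities and expected rewards, each with a step bound in $\mathbb N\cup\{\infty\}$. It is \emph{basic} if it has the form
\[
\Ex^{\sigma,\pi}_{\bar s}\,\rew_i[k_i]\ \ge\ r_i\qquad(1\le i\le n).
\]
It is \emph{satisfiable} if some strategy $\sigma$ meets all the bounds for every nature $\pi$. The \emph{synthesis query} asks whether a given predicate is satisfiable in a given IMDP.
\end{definition}

Hahn et al.\ assume that rewards are non-negative, that expected total rewards are finite, and that all reward bounds with $k_i=\infty$ point in the same direction. Every instance constructed below meets these assumptions.

Our models have \emph{exits}: chains of states, joined by transitions of probability one, that end in an absorbing sink. Under every strategy and nature, the path almost surely traverses exactly one exit. The actions taken there determine an \emph{output} vector $y$.

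\begin{definition}[Delivery]
A strategy $\sigma$ \emph{delivers} the vector $x$ from the state $s$ if $\Ex^{\sigma,\pi}_s\,y=x$ for every nature $\pi$.
\end{definition}

\subsection{Hardness of Robust Strategy Synthesis}

\begin{theorem}
\label{thm:hard}
The synthesis query for IMDPs is \pspace-hard. This holds already for basic predicates with all $k_i=\infty$ and with rewards and thresholds in $\{0,1,2,3\}$.
\end{theorem}

Take a deterministic polynomial-space machine for a language $L$. Code its tape symbols by blocks of bits, and let it idle forever instead of accepting. An input then gives, in polynomial time, a configuration $(q_0,j_0,x^0)$ with tape $x^0\in\{0,1\}^m$. From there the machine stays within the $m$ cells, and it runs forever exactly when the input is in $L$. We write $\delta(q,b)=(q',b',d)$ if, on reading $b$ in state $q$, it writes $b'$, moves by $d$ and enters $q'$. Head positions are taken modulo $m$.

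An \emph{exit of type $(j,c)$} is a chain of $m$ states. The action at its $l$-th state is the value of the output coordinate $y_l$. For $l\neq j$ the actions are $0$ and $1$, and for $l=j$ the only action is $c$.

\begin{proposition}
\label{prop:sim}
Let $\M$ have a state $(q,j)$ for each control state $q$ and head position $j$, with the following transitions, in which every exit is a fresh copy.
\begin{itemize}
\item If $q$ is halting, then $(q,j)$ leads surely to an exit of type $(j,2)$.
\item Otherwise $(q,j)$ has the actions $b\in\{0,1\}$. If $\delta(q,b)=(q',b',d)$, then $b$ leads to
\[
\begin{array}{l@{\qquad}l}
\text{an exit of type }(j,\,2b-b') & \text{with interval }[\frac12,\frac12],\\[3pt]
\text{an exit of type }(j,\,b') & \text{with interval }[\frac16,\frac13],\\[3pt]
\text{the state }(q',\,j+d) & \text{with interval }[\frac16,\frac13].
\end{array}
\]
\end{itemize}
Then some strategy delivers $x^0$ from $(q_0,j_0)$ if and only if the machine runs forever.
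\end{proposition}

\begin{example}
Suppose that the machine reads $0$ in cell $j$ and writes $1$. Under action $0$, the two exits fix $y_j=-1$ and $y_j=1$. Nature can move probability between the second exit and the next state, so the next state must also deliver $1$ in coordinate $j$. The mean before the step is $\frac12(-1)+\frac12\cdot1=0$. Thus the value to be delivered changes from $0$ to $1$, as the cell does.\hfill$\lozenge$
\end{example}

\begin{remark}
The uncertainty is the source of this hardness. With point intervals, models that stop almost surely admit a polynomial-size linear program for basic predicates without step bounds; see~\cite{FKNPQ11}.
\end{remark}

\subsection{Limits of Synthesis Algorithms}

Algorithm~1 of~\cite{HHHLT17} takes a basic predicate with threshold vector $r$ and tries a sequence of weight vectors $w\ge0$ with $\sum_iw_i=1$. For each $w$, its subroutine (Algorithm~2 there) computes the vector $g$ of expected rewards under a strategy and a nature that attain
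\[
w\cdot g=\max_\sigma\min_\pi\ \Ex^{\sigma,\pi}_{\bar s}\sum_i w_i\,\rew_i[k_i].
\]
The algorithm answers ``false'' only if $w\cdot g<w\cdot r$. Its justification identifies the minimum of a weighted sum with the weighted sum of the minima. These can differ, since each objective may have its own worst nature.

\begin{example}
Take states $\bar s,t,u$ and a sink, with two reward structures and no step bounds. At $\bar s$, action $a$ pays nothing and leads to $t$ and $u$, each with interval $[\frac13,\frac23]$. Actions $b$ and $c$ at $\bar s$ pay $(4,0)$ and $(0,4)$ and lead to the sink. The only actions at $t$ and $u$ pay $(6,0)$ and $(0,6)$ and lead to the sink. Let $r=(\frac52,\frac52)$.

Playing $a,b,c$ with probabilities $p_a,p_b,p_c$ gives the worst-case rewards $2p_a+4p_b$ and $2p_a+4p_c$. They sum to $4<5$, so the predicate is unsatisfiable.

Now let $w_1\ge w_2$; the other case is symmetric. Action $a$ guarantees the weighted reward $2w_1+4w_2$, and $b$ guarantees $4w_1$. Hence
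\[
w\cdot g\ \ge\ \tfrac23(2w_1+4w_2)+\tfrac13\cdot4w_1\ =\ \tfrac83\ >\ \tfrac52\ =\ w\cdot r .
\]
Whichever weights it tries, the algorithm never gives the correct answer.\hfill$\lozenge$
\end{example}

No change to the algorithm can repair this in general.

\begin{theorem}
\label{thm:undec}
There is a fixed IMDP with nine non-negative reward structures, each of bounded total reward, for which the following is undecidable: given $r\in\mathbb Q^9$, is the basic predicate with thresholds $r$ and all $k_i=\infty$ satisfiable? The same holds for a fixed stopping turn-based stochastic game, with randomised history-dependent strategies.
\end{theorem}

An exponential bound does hold when all step bounds are finite.

\begin{proposition}
\label{prop:finite}
For basic predicates with all $k_i\le k<\infty$, the synthesis query is decidable in time polynomial in the input length and $(|S||\Act|)^k$.
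\end{proposition}

\section{Concluding Remarks}
\label{sec:concl}

We have derived the \pspace-hardness of multi-objective robust synthesis directly from the definition of \pspace, by storing a tape in the expectations that a strategy must deliver. Storing two stacks in the same way gives undecidability for nine objectives without step bounds. This answers negatively the question of a general upper bound raised in~\cite{HHHLT17}. Both reductions use exact thresholds, and we make no claim about approximation. We leave open the least number of objectives for which the problem is undecidable.

\begin{thebibliography}{99}

\bibitem{ACKWW20}
P.~Ashok, K.~Chatterjee, J.~K\v{r}et\'{\i}nsk\'y, M.~Weininger, and T.~Winkler.
Approximating values of generalized-reachability stochastic games.
In \emph{LICS}, pages 102--115, 2020.

\bibitem{BKNPS19}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi.
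On the complexity of value iteration.
In \emph{ICALP}, 2019. arXiv:1807.04920.

\bibitem{BF16}
R.~Brenguier and V.~Forejt.
Decidability results for multi-objective stochastic games.
In \emph{ATVA}, 2016. arXiv:1605.03811.

\bibitem{CFKSTU12}
T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, A.~Trivedi, and M.~Ummels.
Playing stochastic games precisely.
In \emph{CONCUR}, 2012.

\bibitem{CFKSW13}
T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche.
On stochastic games with multiple objectives.
In \emph{MFCS}, pages 266--277, 2013.

\bibitem{DMS14}
L.~Doyen, T.~Massart, and M.~Shirmohammadi.
Limit synchronization in Markov decision processes.
In \emph{FoSSaCS}, 2014.

\bibitem{FH10}
N.~Fijalkow and F.~Horn.
The surprizing complexity of generalized reachability games.
arXiv:1010.2420, 2010.

\bibitem{FKNPQ11}
V.~Forejt, M.~Kwiatkowska, G.~Norman, D.~Parker, and H.~Qu.
Quantitative multi-objective verification for probabilistic systems.
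In \emph{TACAS}, pages 112--127, 2011.

\bibitem{GLD00}
R.~Givan, S.~M. Leach, and T.~L. Dean.
Bounded-parameter Markov decision processes.
\emph{Artif. Intell.}, 122(1-2):71--109, 2000.

\bibitem{HHHLT17}
E.~M. Hahn, V.~Hashemi, H.~Hermanns, M.~Lahijanian, and A.~Turrini.
Multi-objective robust strategy synthesis for interval Markov decision processes.
arXiv:1706.06875, 2017.

\bibitem{JS07}
P.~Jan\v{c}ar and Z.~Sawa.
A note on emptiness for alternating finite automata with a one-letter alphabet.
\emph{Inf. Process. Lett.}, 104(5):164--167, 2007.

\bibitem{KGACS26}
T.~Kitamura, A.~Ghosh, A.~Ayoub, T.~D. Chu, and C.~Szepesv\'ari.
Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions.
arXiv:2604.21177, 2026.

\bibitem{KMS94}
D.~Koller, N.~Megiddo, and B.~von Stengel.
Fast algorithms for finding randomized strategies in game trees.
In \emph{STOC}, 1994.

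\bibitem{RRS15}
M.~Randour, J.-F. Raskin, and O.~Sankur.
Percentile queries in multi-dimensional Markov decision processes.
In \emph{CAV}, pages 123--139, 2015. Numbering as in arXiv:1410.4801.

\bibitem{SS95}
H.~T. Siegelmann and E.~D. Sontag.
On the computational power of neural nets.
\emph{J. Comput. Syst. Sci.}, 50(1):132--150, 1995.

\bibitem{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{STOC}, pages 1--9, 1973.

\end{thebibliography}

\appendix

\section{Proof of the Hardness Theorem}
\label{app:hard}

\begin{lemma}
\label{lem:step}
Let $\sigma$ deliver $x$ from a state $s$ outside the exits. For each action $a$ with $\sigma(s)(a)>0$ and each successor $t$ of $(s,a)$, the continuation of $\sigma$ after the path $s\,a\,t$ delivers some vector $x_{a,t}$ from $t$. Moreover,
$x=\sum_{a,t}\sigma(s)(a)\,\mu_a(t)\,x_{a,t}$
for all choices of $\mu_a\in\mathcal H^a_s$.
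\end{lemma}

\begin{proof}
The path $s\,a\,t$ has positive probability. If nature could change the mean output after it, then doing so on this branch alone would change the mean output from $s$. The formula is the law of total expectation.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sim}]
Each step from a state $(q,j)$ enters an exit with probability at least $\frac12$, so an output is produced almost surely.

Suppose that the machine runs forever. Let the strategy follow its run, always playing the scanned bit, and let it copy the current tape into the free coordinates of an exit. Let $X_t$ be the tape after $t$ steps if no exit has been entered by then, and the eventual output otherwise. A step from $(q,j)$ changes only coordinate $j$ of $X_t$. Whatever nature does, this coordinate goes from $b$ to $2b-b'$ or to $b'$, with probability $\frac12$ each. Hence $\Ex X_t=x^0$ for all $t$. The $X_t$ are bounded and almost surely eventually equal to $y$, so $\Ex y=x^0$.

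Conversely, let $\sigma$ deliver a tape $x\in\{0,1\}^m$ from $(q,j)$. Then $q$ is not halting, since $x_j\ne2$. Let $p_b$ be the probability that $\sigma$ first plays $b$. For $p_b>0$, let $u^b,v^b,w^b$ be the vectors that Lemma~\ref{lem:step} gives for the three successors, in the order listed. Nature can shift probability between the last two, so $v^b=w^b$. Therefore
\[
x=\sum_b p_b\,\frac{u^b+v^b}{2}.
\]
Coordinate $j$ of this equation reads $x_j=\sum_bp_b\,b$, so $\sigma$ plays $b=x_j$ surely. For $l\neq j$, the bit $x_l$ is then the average of $u^b_l,v^b_l\in[0,1]$, so $v^b_l=x_l$. Since $v^b_j=b'$, the vector $w^b=v^b$ is the next tape of the machine, and it is delivered from the next state $(q',j+d)$. By induction, the machine never halts.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Start $\M$ in $(q_0,j_0)$. At the $l$-th state of every exit, let the action $y_l$ earn $1+y_l$ in a reward structure $\rew_l$ and $2-y_l$ in a reward structure $\rew'_l$. All other rewards are zero. The basic predicate
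\[
\Ex\,\rew_l[\infty]\ge1+x^0_l,\qquad \Ex\,\rew'_l[\infty]\ge2-x^0_l\qquad(1\le l\le m)
\]
says exactly that $\Ex y=x^0$. By Proposition~\ref{prop:sim}, it is satisfiable if and only if the input is in $L$. The instance has $O(m^2)$ states and is built in polynomial time.\qed
\end{proof}

\section{Proofs of the Other Results}
\label{app:other}

\subsection{Undecidability}

We use IMDPs whose states, apart from the sink, are of four kinds. For a family $X$ of sets $X(s)\subseteq\R^8$, each kind defines a set $\Phi X(s)$.
\begin{itemize}
\item An \emph{exit for a rational polytope $P$} is a single state with one action for each vertex of $P$, which outputs that vertex. Put $\Phi X(s)=P$.
\item A \emph{choice state} has actions leading surely to $s_1,\dots,s_k$. Put $\Phi X(s)=\conv\bigcup_iX(s_i)$.
\item A \emph{coin state} has one action, leading to distinct $s_1,s_2$ with probability $\frac12$ each. Put $\Phi X(s)=\frac12(X(s_1)+X(s_2))$.
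\item An \emph{interval state} has one action, leading to distinct $s_1,s_2$ with interval $[\frac13,\frac23]$ each. Put $\Phi X(s)=X(s_1)\cap X(s_2)$.
\end{itemize}
We require every cycle outside the sink to contain a coin state with an exit as a successor. From any state other than the sink, an exit is then entered within $|S|+1$ steps with probability at least $\frac12$, and so eventually almost surely. Let $D(s)$ be the set of vectors that can be delivered from $s$. The next lemma is an analogue, for delivery, of the equations in~\cite{CFKSW13}.

\begin{lemma}
\label{lem:sets}
(i) $D(s)\subseteq\Phi D(s)$ for all $s$.
(ii) If the sets $X(s)$ are bounded and convex, and $X(s)\subseteq\Phi X(s)$ for all $s$, then $X(s)\subseteq D(s)$ for all $s$.
\end{lemma}

\begin{proof}
Part (i) is clear at exits and follows from Lemma~\ref{lem:step} elsewhere. At an interval state, $x=px_1+(1-p)x_2$ for all $p\in[\frac13,\frac23]$ gives $x_1=x_2=x$.

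For (ii), the strategy maintains a point $x\in X(s)$, determined by the path so far. At a choice state it writes $x=\sum_ip_ix_i$, with $x_i\in X(s_i)$ whenever $p_i>0$; one point per successor suffices by convexity. It moves to $s_i$ with probability $p_i$ and continues with $x_i$. At a coin state it splits $x=\frac12(x_1+x_2)$ in the same way. At an interval state it keeps $x$. At an exit it randomises so that the mean output is $x$. Under every nature, the maintained point is a bounded martingale up to the exit. So the mean output is the initial point.\qed
\end{proof}

\paragraph*{Affine maps.}
Let $B=[0,1]^4$. Given a state $t$ and a rational affine map $F\colon\R^4\to\R^4$, add the four fresh states below, the last of which we call $F[t]$. The final column shows the sets that $\Phi$ produces in turn from a set $Z\times\{0\}$ at $t$, where $Z\subseteq B$. Here $p$ ranges over $B$ and $z$ over $Z$.
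\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
\text{state}&\text{kind}&\text{successors}&\text{set}\\ \hline
t_1&\text{coin}&t,\ \text{exit for }\{(-p,2p)\}&\{(\frac{z-p}2,\,p)\}\\[2pt]
t_2&\text{interval}&t_1,\ \text{exit for }\{0\}\times B&\{0\}\times Z\\[2pt]
t_3&\text{coin}&t_2,\ \text{exit for }\{(2F(p),-p)\}&\{(F(p),\,\frac{z-p}2)\}\\[2pt]
F[t]&\text{interval}&t_3,\ \text{exit for }B\times\{0\}&(F(Z)\cap B)\times\{0\}
\end{array}
\]

\begin{proof}[of Theorem~\ref{thm:undec}]
View the tape of a binary Turing machine as two stacks in $\{0,1\}^\omega$. For each non-halting state $q$ and bits $a,b$, there are a state $q'$ and finite words $\alpha,\beta$ such that a step has the form
\[
(q,au,bv)\to(q',\alpha u,\beta v).
\]
Below, $q',\alpha,\beta$ always depend on $q,a,b$ in this way. Fix a machine for which halting from $(q_0,0^\omega,w0^\omega)$, given a finite word $w$, is undecidable.

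\emph{Encoding.}
We use the familiar Cantor encoding of stacks (cf.~\cite{SS95}), and lift it to a parabola so that randomisation cannot help. Put
\[
\hat u=\sum_{i\ge1}2u_i3^{-i},\qquad \code(u,v)=(\hat u,\hat u^2,\hat v,\hat v^2)\in B .
\]
Pushing a bit $a$ acts on the corresponding pair of coordinates by the invertible affine map
\[
(p_1,p_2)\mapsto\Bigl(\frac{p_1+2a}{3},\ \frac{p_2+4ap_1+4a^2}{9}\Bigr).
\]
Composing such maps gives invertible rational affine maps $L_{\alpha,\beta}$ of $\R^4$ with $L_{\alpha,\beta}\code(u,v)=\code(\alpha u,\beta v)$.

\emph{The model.}
A choice state $\kappa$ has the four successors $L_{a,b}[\kappa]$. Each non-halting $q$ is a choice state with the four successors $L_{a,b}[n_{q,a,b}]$. Here $n_{q,a,b}$ is an interval state with successors $\kappa$ and $L_{\alpha,\beta}^{-1}[q']$. Each halting $q$ is an interval state whose successors are exits for two disjoint polytopes, so that $D(q)=\emptyset$. Every cycle outside the sink passes through an affine gadget, so the condition on cycles holds. We claim that
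\begin{equation}
\label{eq:claim}
(\code(u,v),0)\in D(q)\iff\text{the machine runs forever from }(q,u,v).
\end{equation}

\emph{Direction $\Leftarrow$.}
Let $X(\kappa)$ be the convex hull of all points $(\code(u,v),0)$. Let $X(q)$ be the convex hull of those for which the run from $(q,u,v)$ is infinite. The remaining states form an acyclic graph, so we can define their sets by $X(s)=\Phi X(s)$. All these sets are bounded and convex.

By the table, $(\code(au,bv),0)\in X(L_{a,b}[\kappa])$. If the run from $(q,au,bv)$ is infinite, then so is the run from $(q',\alpha u,\beta v)$. In that case $(\code(u,v),0)\in X(n_{q,a,b})$, and hence $(\code(au,bv),0)\in X(L_{a,b}[n_{q,a,b}])$. Taking convex hulls gives $X(s)\subseteq\Phi X(s)$ at $\kappa$ and at every $q$. Lemma~\ref{lem:sets}(ii) now applies.

\emph{Direction $\Rightarrow$.}
By Lemma~\ref{lem:sets}(i), each $D(F[t])$ lies in $B\times\{0\}$. Hence so does $D(s)$ for $s=\kappa$, $q$ or $n_{q,a,b}$. For these states write $D(s)=Z(s)\times\{0\}$. Since $\Phi$ is monotone, the lemma and the table give, for non-halting $q$,
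\begin{align}
Z(\kappa)&\subseteq\conv\bigcup_{a,b}L_{a,b}\,Z(\kappa),\label{eq:k}\\
Z(q)&\subseteq\conv\bigcup_{a,b}L_{a,b}\bigl(Z(\kappa)\cap L_{\alpha,\beta}^{-1}Z(q')\bigr).\label{eq:q}
\end{align}
The function $f(p)=\max(p_1^2-p_2,\ p_3^2-p_4)$ is convex and bounded on $B$, and $f\circ L_{a,b}=f/9$. By~\eqref{eq:k}, its supremum $\theta$ on $Z(\kappa)$ satisfies $\theta\le\theta/9$. So $f\le0$ on $Z(\kappa)$.

Let $\code(u,v)\in Z(q)$. Then $q$ is not halting. By~\eqref{eq:q}, the code is the mean of a finitely supported random point $Y$ whose values have the form $L_{a,b}\,p$ with $p\in Z(\kappa)\cap L_{\alpha,\beta}^{-1}Z(q')$. In particular $f(Y)\le0$, and so
\[
(\Ex Y_1)^2=\hat u^2=\Ex Y_2\ge\Ex Y_1^2 .
\]
Thus $Y_1$ has variance zero and $Y_2=Y_1^2$. The same holds for $Y_3$ and $Y_4$. So $Y$ is constant, and $\code(u,v)=L_{a,b}\,p$ for one such triple $a,b,p$.

As $p\in B$, we have $\hat u\in[\frac{2a}3,\frac{2a+1}3]$, which forces $u=au'$ for some $u'$. Likewise $v=bv'$. Injectivity of $L_{a,b}$ gives $p=\code(u',v')$, and hence $\code(\alpha u',\beta v')\in Z(q')$. This is the code of the next configuration. By induction the machine never halts, which proves~\eqref{eq:claim}.

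\emph{The predicate.}
Start in $q_0$. Let an exit action with output $y$ earn the nine rewards $c+y_1,\dots,c+y_8$ and $c-\sum_iy_i$, where the integer $c$ makes all of them non-negative. All other rewards are zero. For the rational vector $x=(\code(0^\omega,w0^\omega),0)$, take the thresholds $c+x_1,\dots,c+x_8$ and $c-\sum_ix_i$. They are met exactly when $\Ex y=x$. By~\eqref{eq:claim}, the predicate is satisfiable if and only if the machine does not halt on $w$.

\emph{Games.}
Give each interval state to an opponent who picks the successor. The game still stops almost surely. Lemma~\ref{lem:sets}(i) holds at the opponent's states, since either successor can be picked surely and must therefore deliver the same vector. The rest of the proof is unchanged.\qed
\end{proof}

\subsection{Finite Step Bounds}

\begin{proof}[of Proposition~\ref{prop:finite}]
The case of one state and one action is trivial, so assume $|S||\Act|\ge2$. We use the sequence form of strategies~\cite{KMS94}. For the paths $\xi$ from $\bar s$ with at most $k$ steps, take non-negative variables $z(\xi)$ and $z(\xi,a)$ subject to
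\[
z(\bar s)=1,\qquad \sum_az(\xi,a)=z(\xi),\qquad z(\xi at)=z(\xi,a).
\]
The solutions are exactly the products, along paths, of the action probabilities of a strategy. The strategy is recovered as $\sigma(\xi)(a)=z(\xi,a)/z(\xi)$, and is arbitrary where $z(\xi)=0$.

Add variables $v_i(\xi)$, with $v_i(\xi)=0$ if $\xi$ has $k_i$ steps. For shorter $\xi$ ending in $s$, require
\[
v_i(\xi)\le\sum_a\Bigl(z(\xi,a)\,\rew_i(s,a)+\min_{\mu\in\mathcal H^a_s}\sum_t\mu(t)\,v_i(\xi at)\Bigr).
\]
Fix $z$. By backward induction, the largest feasible $v_i(\xi)$ is $z(\xi)$ times the worst-case expected $i$-th reward that $\sigma$ collects after $\xi$ up to step $k_i$. So the predicate is satisfiable if and only if the system has a solution with $v_i(\bar s)\ge r_i$ for all $i$.

Each minimum is the value of a feasible, bounded linear program. As in~\cite{HHHLT17}, replace it by the objective of the dual program, and add the dual variables and constraints. These constraints are linear in the $v_i$, and strong duality shows that the set of feasible $(z,v)$ is unchanged. The result is a linear program of size polynomial in the input length and $(|S||\Act|)^k$.\qed
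\end{proof}

\end{document}
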